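# A Short Proof That First-Order Conic Methods Solve the Nonhomogeneous Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a possibly nonconvex quadratic function over the Euclidean ball by first-order conic methods, a class that contains the projected and conditional gradient methods with standard step sizes. Beck and Vaisbourd proved that the iterates of every such method converge to a stationary point. They also proved that, if the linear term is nonzero, then with probability 1 a global minimizer is the limit of one of two runs, one from the origin and one from a point drawn from a density on the ball. We give a short, self-contained proof of these results under the original assumptions. Convergence follows by taking the inner product of the iterates with the difference of two limit points. Optimality follows from one argument for both the "easy" and "hard" cases, based on the angle between the iterates and a single eigenvector. We also show that when the linear term is zero, the two-run guarantee fails for the class as a whole but remains true for the projected and conditional gradient methods.

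## 1 Introduction

For a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ and a vector $\mathbf b\in\mathbb R^n$, the *trust region subproblem* is

$$\min\{q(\mathbf x):\mathbf x\in B\},\tag{TRS}$$

where

$$q(\mathbf x):=\mathbf x^T\mathbf A\mathbf x-2\mathbf b^T\mathbf x,\qquad B:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|\le1\}.$$

The problem is called *nonhomogeneous* if $\mathbf b\neq\mathbf 0$. It may have nonoptimal stationary points, but Beck and Vaisbourd [3] showed that in the nonhomogeneous case a suitably initialized *first-order conic method* (FOCM) always converges to a global minimizer. Their result is restated in full as Theorem 3.2 below.

The proof in [3] works in an eigenbasis of $\mathbf A$ and has two long parts. The first proves convergence of the whole sequence. It compares two limit points coordinate by coordinate, and ends with an $\epsilon$-argument involving two coordinates and two subsequences. The second treats the "hard case". It compares the growth of two eigencoordinates, with separate estimates according to the position of the Lagrange multiplier in the spectrum.

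Other arguments are available for particular methods. The Kurdyka–Łojasiewicz theory [1] yields convergence of the sequence, but it needs a sufficient decrease estimate, which is not assumed of an FOCM. Carmon and Duchi [4, Propositions 2.2 and 3.1] analyze the projected gradient method in the "easy case" through the sign of one eigencoordinate. Mor, Shustin and Avron [8] study Riemannian gradient descent on the sphere, again using two eigenvectors in the "hard case". Closest to our treatment of that case is the work of Song, Xia and Zheng [9, Theorem 3.5] on the constant-step projected gradient method for a lifted problem. They compute the limiting growth factor of one eigencoordinate. This uses convergence of the coefficients of the iteration, which can fail for an FOCM, and they quote convergence of the iterates from [3]. To our knowledge, the proof in [3] is the only earlier one that covers the whole class.

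The goal of this paper is to replace each of its two long parts by a few lines.

- If $\mathbf x\ne\mathbf y$ were limit points, the single scalar sequence $(\mathbf x-\mathbf y)^T\mathbf x^k$ would already give a contradiction. No coordinates or $\epsilon$-estimates are needed.
- We compare one eigencoordinate with the *norm* of the iterate, instead of with a second eigencoordinate. The required estimate is then the triangle inequality, and the "easy" and "hard" cases are handled together.

Several ingredients are retained from [3] and proved again here: limit points share a multiplier, eigencoordinates obey a scalar recursion that preserves signs, and a nonoptimal limit is excluded by comparing growth factors. For the first of these, see also Gander [5] and Wang, Song and Xia [11, Lemma 3.1]. Tracking the angle to an eigenvector is the classical way to analyze the power method [7, Section 8.2.1].

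The paper is organized as follows. Section 2 derives the standard facts about stationary points that we need. Section 3 defines the methods, proves convergence of the sequence and optimality of its limit, and ends with the double-start scheme and the case $\mathbf b=\mathbf 0$.

**Notation.** Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean norm and $\mathbf I$ is the identity matrix. The smallest eigenvalue of $\mathbf A$ is $d_1$, and $\mathcal E_1$ is its eigenspace. We write

$$\mathbf g(\mathbf x):=\mathbf b-\mathbf A\mathbf x=-\tfrac12\nabla q(\mathbf x).$$

## 2 Mathematical Preliminaries

### 2.1 Stationarity and Optimality

A point $\mathbf x\in B$ is *stationary* if $\nabla q(\mathbf x)^T(\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in B$. We call $\lambda:=\|\mathbf g(\mathbf x)\|$ its *multiplier*. The following lemma is classical [6, 10].

**Lemma 2.1.** *Let $\mathbf x$ be a stationary point with multiplier $\lambda$. Then*

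$$(\mathbf A+\lambda\mathbf I)\mathbf x=\mathbf b,\qquad\lambda(1-\|\mathbf x\|^2)=0,\tag{2.1}$$

*and for every $\mathbf y\in\mathbb R^n$,*

$$q(\mathbf y)-q(\mathbf x)=(\mathbf y-\mathbf x)^T(\mathbf A+\lambda\mathbf I)(\mathbf y-\mathbf x)+\lambda(1-\|\mathbf y\|^2).\tag{2.2}$$

*In particular, $\mathbf x$ is optimal if $\lambda\ge-d_1$, and it is the only optimal solution if $\lambda>-d_1$.*

*Proof.* Stationarity says that $\mathbf x$ maximizes $\mathbf y\mapsto\mathbf g(\mathbf x)^T\mathbf y$ over $B$. Thus either $\mathbf g(\mathbf x)=\mathbf 0$ or $\mathbf x=\mathbf g(\mathbf x)/\|\mathbf g(\mathbf x)\|$, which gives (2.1). By (2.1), the quadratic $\mathbf y\mapsto q(\mathbf y)-\lambda(1-\|\mathbf y\|^2)$ has value $q(\mathbf x)$ and zero gradient at $\mathbf x$. Its Taylor expansion at $\mathbf x$ is (2.2). If $\lambda\ge-d_1$ and $\mathbf y\in B$, both terms on the right of (2.2) are nonnegative. The first is positive if $\lambda>-d_1$ and $\mathbf y\ne\mathbf x$. □

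### 2.2 The "Easy" and "Hard" Cases

Problem (TRS) is in the *"easy case"* if $\mathbf b\not\perp\mathcal E_1$, and in the *"hard case"* otherwise. Each case has its own set of starting points in [3]. To describe them, fix an orthonormal basis of eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ of $\mathbf A$ with eigenvalues $d_1\le\dots\le d_n$. Let $\sigma_i=1$ if $\mathbf u_i^T\mathbf b\ge0$ and $\sigma_i=-1$ otherwise, and put

$$S_E:=\{\mathbf x\in B:\sigma_i\mathbf u_i^T\mathbf x\ge0\text{ whenever }d_i\le0\},\qquad S_H:=\{\mathbf x\in B:\mathbf x\not\perp\mathcal E_1\}.$$

## 3 First-Order Conic Methods

### 3.1 Definition and Main Theorem

**Definition 3.1 (first-order conic method).** An FOCM is a method that, given $\mathbf x^0\in B$, produces iterates

$$\mathbf x^{k+1}=\alpha_k\mathbf x^k+\beta_k\mathbf g(\mathbf x^k),\qquad k=0,1,2,\dots,\tag{3.1}$$

with the following properties.

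(A) Every $\mathbf x^k$ belongs to $B$.

(B) The values $q(\mathbf x^k)$ are nonincreasing.

(C) Every limit point of $\{\mathbf x^k\}$ is stationary.

(D) For every $k$, we have $0\le\alpha_k\le1$, $\beta_k\ge0$ and $(\alpha_k,\beta_k)\ne(0,0)$.

This is [3, Definition 4.1] with $\alpha_k=\theta_1^k$ and $\beta_k=2\theta_2^k$. There are two principal examples.

- **Projected gradient (PG).** For a step size $t_k>0$, take $\alpha_k=1/\max\{1,\|\mathbf x^k+2t_k\mathbf g(\mathbf x^k)\|\}$ and $\beta_k=2t_k\alpha_k$.
- **Conditional gradient (CG).** For a step size $t_k\in[0,1]$, take $\alpha_k=1-t_k$ and $\beta_k=t_k/\|\mathbf g(\mathbf x^k)\|$. If $\mathbf g(\mathbf x^k)=\mathbf 0$, take $(\alpha_k,\beta_k)=(1,0)$.

Both satisfy (A) and (D) by construction. They satisfy (B) and (C) under the standard step-size rules listed in [3, Section 4.1]; see [2, Theorem 10.15 and Chapter 13]. The proof of the main theorem uses only Definition 3.1.

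**Theorem 3.2 (Beck and Vaisbourd).** *Let $\{\mathbf x^k\}$ be generated by an FOCM.*

*(a) The sequence converges to a stationary point $\bar{\mathbf x}$.*

*(b) In the "easy case", if $\mathbf x^0\in S_E$ (for example, $\mathbf x^0=\mathbf 0$), then $\bar{\mathbf x}$ is the unique optimal solution.*

*(c) In the "hard case", if $\mathbf b\ne\mathbf 0$ and $\mathbf x^0\in S_H$, then $\bar{\mathbf x}$ is an optimal solution.*

*(d) Let $\mathbf b\ne\mathbf 0$. Run the method once from $\mathbf 0$ and once from a point drawn from a probability density on $B$. With probability 1, the better of the two limits is an optimal solution.*

Parts (a)–(c) are Theorems 4.4, 4.6 and 4.8 of [3]. Part (d) is the double-start guarantee of [3, Section 4.5]. The assumption $\mathbf b\ne\mathbf 0$ is not repeated there, but it is inherited from (c), and Example 3.6 shows that it cannot be omitted.

We will use one consequence of (3.1) twice. If $\mathbf A\mathbf w=-\gamma\mathbf w$, then

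$$\mathbf w^T\mathbf x^{k+1}=(\alpha_k+\gamma\beta_k)\,\mathbf w^T\mathbf x^k+\beta_k\,\mathbf w^T\mathbf b.\tag{3.2}$$

### 3.2 Convergence of the Sequence

**Theorem 3.3.** *Every sequence generated by an FOCM converges to a stationary point.*

*Proof.* By (A) and (C), it suffices to rule out two distinct limit points $\mathbf x,\mathbf y$. Suppose they exist, let their respective multipliers be $\lambda\ge\mu$, and put $\mathbf v:=\mathbf x-\mathbf y$.

By (B), $q(\mathbf x)=q(\mathbf y)$. By (2.1) and $0\le\mu\le\lambda$, we have $\mu(1-\|\mathbf x\|^2)=0$. Writing (2.2) for the pairs $(\mathbf x,\mathbf y)$ and $(\mathbf y,\mathbf x)$ and subtracting therefore gives

$$(\lambda-\mu)\|\mathbf v\|^2+\lambda(1-\|\mathbf y\|^2)=0.$$

Both terms are nonnegative, so $\lambda=\mu$. Now (2.1) yields $(\mathbf A+\lambda\mathbf I)\mathbf v=\mathbf 0$, and hence $\mathbf v^T\mathbf b=\mathbf v^T(\mathbf A+\lambda\mathbf I)\mathbf x=0$. By (3.2), the numbers $s_k:=\mathbf v^T\mathbf x^k$ satisfy

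$$s_{k+1}=(\alpha_k+\lambda\beta_k)s_k.$$

They have the limit points $\mathbf v^T\mathbf x$ and $\mathbf v^T\mathbf y$, which differ by $\|\mathbf v\|^2>0$.

If $\lambda=0$, the factors $\alpha_k+\lambda\beta_k$ lie in $[0,1]$, so $\{s_k\}$ converges, a contradiction. If $\lambda>0$, then $\mathbf v^T\mathbf x+\mathbf v^T\mathbf y=\|\mathbf x\|^2-\|\mathbf y\|^2=0$ by (2.1), so $\{s_k\}$ has a positive and a negative limit point. This is impossible because the factors are nonnegative. □

### 3.3 Convergence to an Optimal Solution

The next theorem covers the "easy" and "hard" cases at once.

**Theorem 3.4.** *Let $\mathbf b\ne\mathbf 0$, and let $\{\mathbf x^k\}$ be generated by an FOCM. Suppose that for some $\mathbf u\in\mathcal E_1$, the numbers $\mathbf u^T\mathbf b$ and $\mathbf u^T\mathbf x^0$ are nonnegative and not both zero. Then the limit $\bar{\mathbf x}$ has multiplier $\lambda\ge-d_1$, and is therefore optimal.*

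*Proof.* Suppose that $\lambda<\delta:=-d_1$. Then $\delta>0$, so $\rho_k:=\alpha_k+\delta\beta_k>0$ by (D). By (3.2),

$$\mathbf u^T\mathbf x^{k+1}\ge\rho_k\,\mathbf u^T\mathbf x^k.\tag{3.3}$$

Thus $\mathbf u^T\mathbf x^k\ge0$ for all $k$, and $\mathbf u^T\bar{\mathbf x}\ge0$. By (2.1),

$$0\le\mathbf u^T\mathbf b=(\lambda-\delta)\,\mathbf u^T\bar{\mathbf x}\le0,$$

so $\mathbf u^T\mathbf b=\mathbf u^T\bar{\mathbf x}=0$. The hypothesis now gives $\mathbf u^T\mathbf x^0>0$, and (3.3) gives $\mathbf u^T\mathbf x^k>0$ for all $k$.

Since $\mathbf b\ne\mathbf 0$, (2.1) shows that $\bar{\mathbf x}\ne\mathbf 0$, and so $\|\mathbf g(\bar{\mathbf x})\|=\lambda\|\bar{\mathbf x}\|<\delta\|\bar{\mathbf x}\|$. For all large $k$ we thus have $\|\mathbf g(\mathbf x^k)\|\le\delta\|\mathbf x^k\|$, and

$$\|\mathbf x^{k+1}\|\le\alpha_k\|\mathbf x^k\|+\beta_k\|\mathbf g(\mathbf x^k)\|\le\rho_k\|\mathbf x^k\|.\tag{3.4}$$

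By (3.3) and (3.4), the positive numbers $\mathbf u^T\mathbf x^k/\|\mathbf x^k\|$ are eventually nondecreasing. Yet they converge to $\mathbf u^T\bar{\mathbf x}/\|\bar{\mathbf x}\|=0$, a contradiction. □

### 3.4 The Double-Start Method

To obtain the main theorem, it remains to choose $\mathbf u$.

*Proof of Theorem 3.2.* (a) This is Theorem 3.3.

(b) Choose $i$ with $d_i=d_1$ and $\mathbf u_i^T\mathbf b\ne0$. The multiplier of $\bar{\mathbf x}$ satisfies $\lambda\ge-d_1$. This is trivial if $d_1\ge0$, and otherwise follows from Theorem 3.4 with $\mathbf u=\sigma_i\mathbf u_i$. The inequality is strict because $(\lambda+d_1)\mathbf u_i^T\bar{\mathbf x}=\mathbf u_i^T\mathbf b\ne0$. Now apply Lemma 2.1.

(c) Apply Theorem 3.4 with any $\mathbf u\in\mathcal E_1$ such that $\mathbf u^T\mathbf x^0>0$.

(d) In the "easy case", the first run succeeds by (b). In the "hard case", the second succeeds by (c) unless its starting point lies in the proper subspace $\mathcal E_1^\perp$, an event of probability 0. □

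**Remark 3.5 (a single start).** Suppose that $\mathbf b\ne\mathbf 0$ and $\dim\mathcal E_1\ge2$. Then the random run alone succeeds with probability 1. Indeed, fix a nonzero $\mathbf u\in\mathcal E_1$ orthogonal to $\mathbf b$. Almost surely $\mathbf u^T\mathbf x^0\ne0$, and Theorem 3.4 applies to $\mathbf u$ or to $-\mathbf u$. The lifted problem of [9] has data $\operatorname{diag}(\mathbf A,\mathbf A)$ and $(\mathbf b,\mathbf 0)$, so its smallest eigenvalue is always multiple. Hence, for $\mathbf b\ne\mathbf 0$, the single-start guarantee of [9, Theorem 3.5] extends from constant-step PG to every FOCM.

### 3.5 The Homogeneous Case

This subsection is not needed for Theorem 3.2. It explains the role of the assumption $\mathbf b\ne\mathbf 0$.

**Example 3.6.** Let $\mathbf A=\operatorname{diag}(-1,1)$ and $\mathbf b=\mathbf 0$, so that the optimal value is $-1$. Modify any FOCM as follows: whenever $q(\mathbf x^0)\ge0$, use $(\alpha_k,\beta_k)=(\tfrac12,0)$ for all $k$. For such a start, $q(\mathbf x^k)=4^{-k}q(\mathbf x^0)$ is nonincreasing and the iterates converge to the stationary point $\mathbf 0$. The modified method is therefore an FOCM. A uniformly distributed point of $B$ satisfies $q(\mathbf x^0)\ge0$ with probability $\tfrac12$, and then both runs converge to the nonoptimal point $\mathbf 0$. Thus parts (c) and (d) of Theorem 3.2 are false without the assumption $\mathbf b\neq\mathbf 0$.

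The two principal examples do not have this defect.

**Proposition 3.7.** *For PG and CG, with any step sizes for which (B) and (C) hold, parts (c) and (d) of Theorem 3.2 are also valid when $\mathbf b=\mathbf 0$.*

*Proof.* As before, (d) follows from (c). Choose $\mathbf u\in\mathcal E_1$ with $\mathbf u^T\mathbf x^0>0$, and suppose that $\bar{\mathbf x}$ is not optimal, so that $\lambda<\delta:=-d_1$. The proof of Theorem 3.4 used $\mathbf b\ne\mathbf 0$ only to obtain $\bar{\mathbf x}\ne\mathbf 0$. We must therefore have $\mathbf x^k\to\mathbf 0$, and hence $\mathbf g(\mathbf x^k)\to\mathbf 0$.

For PG, $\|\mathbf x^{k+1}\|<1$ forces $\alpha_k=1$. For CG, $\|\mathbf g(\mathbf x^k)\|\le\delta$ forces $\delta\beta_k\ge1-\alpha_k$. In both cases $\rho_k\ge1$ for all large $k$. By (3.3), the positive numbers $\mathbf u^T\mathbf x^k$ are eventually nondecreasing, which contradicts $\mathbf x^k\to\mathbf 0$. □
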